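\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The freezing limit of Jacobi ensembles]{A short proof of the freezing
central limit theorem for Jacobi ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $N\ge1$ and $a,b\in\R$ with $b>0$ and $a+b>0$. Let $N$ ordered points of $[-1,1]$
have a joint density proportional to
$$\prod_{1\le i<j\le N}(x_j-x_i)^{\kappa}
\prod_{j=1}^N(1-x_j)^{\frac{\kappa(a+b)-1}{2}}(1+x_j)^{\frac{\kappa b-1}{2}}.$$
Hermann and Voit showed (for $a\ge0$) that, as $\kappa\to\infty$, these points have
Gaussian fluctuations around the zeros of a Jacobi polynomial, and they diagonalized the
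limiting covariance matrix in trigonometric coordinates.

We give a short, self-contained proof of their theorem. One application of Taylor's
formula for polynomials yields all eigenvalues and eigenvectors at once. The Gaussian
limit follows from convexity, and no normalizing constant has to be evaluated.
\end{abstract}

\maketitle

\section{Introduction}

We give a short proof of the central limit theorem (CLT) of Hermann and Voit \cite{HV} for
Jacobi ensembles in the freezing regime, in which the number $N$ of points is fixed and
the inverse temperature $\kappa$ tends to infinity. For $\kappa>0$ and fixed $a,b$ with
$b>0$ and $a+b>0$, the ensemble is the probability measure $\mu_\kappa$ on the alcove
$$A:=\{x\in\R^N:\ -1\le x_1\le\dots\le x_N\le1\}$$
whose Lebesgue density is proportional to
\begin{equation}\label{density}
\prod_{1\le i<j\le N}(x_j-x_i)^{\kappa}
\prod_{j=1}^N(1-x_j)^{\frac{\kappa(a+b)-1}{2}}(1+x_j)^{\frac{\kappa b-1}{2}}.
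\end{equation}
Background and matrix models can be found in \cite{F,KN}.

Freezing CLTs for the Hermite and Laguerre ensembles go back to Dumitriu and Edelman
\cite{DE}; other approaches are in \cite{V,AnV,GK,NTW}. In the Jacobi case, Borodin and
Gorin \cite{BG} obtained Gaussian fluctuations for the corners process by a moment method.
The theorem of \cite{HV}, restated below as Theorem \ref{main}, gives the inverse
$\tilde S$ of the limiting covariance matrix in trigonometric coordinates, together with
its eigenvalues and eigenvectors. Its proof in \cite{HV} has two long parts. The
convergence is derived from the Selberg integral, Stirling's formula, the discriminant of
the Jacobi polynomials and a determinant formula. The $k$-th eigenvalue is found by
separate expansions for $k=1$, $k=2$ and $k\ge3$. More recently, Auer and Voit \cite{AuV}
treated the related Hua--Pickrell ensembles by Laplace's method, but their spectral
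computation relies on that of \cite{HV}. A second route to the spectrum goes through work
of Ahmed, Bruschi, Calogero, Olshanetsky and Perelomov \cite{ABCOP} and of Sasaki
\cite{Sa}; we compare it with ours in Remark \ref{comparison}.

The main simplification in the present paper concerns the spectrum. Following Stieltjes,
we regard $\pm1$ as two further charges beside the $N$ zeros. When $\tilde S$ is applied
to the suitably rescaled values of a polynomial $u$ with $u(\pm1)=0$, all $N+2$ charges
then enter in the same way. We expand $u$ by Taylor's formula. The linear term drops out
because the zeros are in equilibrium, and the remainder is a polynomial whose leading
coefficient gives the eigenvalue. This is Lemma \ref{key}, which covers all $k$ at once.
The only facts about Jacobi polynomials needed for Theorem \ref{main} are their
differential equation and that their zeros are simple and lie in $(-1,1)$.

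The other ingredients are known. The convergence is Laplace's method for a uniformly
convex potential, and the convexity of this potential in trigonometric coordinates has
been used for Jacobi processes; see \cite{Dem} and \cite[Section 3.2]{CA}. The idea of
diagonalizing a symmetric matrix by showing that it respects the degree of polynomials is
taken from \cite{AnV,HV}; see also \cite[Section 4]{GK}. Finally, our Taylor remainder is
the $x$-derivative of the quotient $(u(x)-u(y))/(x-y)$, which is familiar from the master
operator in the large-$N$ theory of $\beta$-ensembles \cite{BLS}.

Our $\kappa$ is the parameter usually called $\beta$ in random matrix theory; here $\beta$
is reserved for a parameter of the Jacobi polynomials. The multiplicities of \cite{HV} are
$(k_1,k_2,k_3)=\kappa\cdot(a,b,1)$ with $a\ge0$ and $b>0$, so that all cases treated there
are included.

Section 2 recalls the equilibrium relations and states the CLT in trigonometric and in
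algebraic coordinates, along with a determinant formula. Section 3 proves the
trigonometric CLT in two steps and then deduces the other two statements.

\section{The central limit theorems}

From now on $N\ge1$, $b>0$ and $a>-b$ are fixed, and
$$\alpha:=a+b-1>-1,\qquad \beta:=b-1>-1.$$
The Jacobi polynomial $P:=P_N^{(\alpha,\beta)}$ has $N$ simple zeros
$-1<z_1<\dots<z_N<1$ and satisfies
\begin{equation}\label{ode}
(1-x^2)P''+\bigl((\beta+1)(1-x)-(\alpha+1)(1+x)\bigr)P'+N(N+\alpha+\beta+1)P=0;
\end{equation}
see \cite[Theorem 3.3.1 and (4.2.1)]{Sz}. We write $z:=(z_1,\dots,z_N)$. We also add the
points $z_0:=-1$ and $z_{N+1}:=1$, and give $z_l$ the charge $m_l$, where
$$m_0:=\frac{\beta+1}{2}=\frac b2,\qquad m_1=\dots=m_N:=1,\qquad
m_{N+1}:=\frac{\alpha+1}{2}=\frac{a+b}{2}.$$
With $I_j:=\{0,\dots,N+1\}\setminus\{j\}$, the classical equilibrium relations of
Stieltjes \cite[Section 6.7]{Sz} take the following form.

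\begin{lemma}\label{stieltjes}
For $j=1,\dots,N$ we have $\displaystyle\sum_{l\in I_j}\frac{m_l}{z_j-z_l}=0$.
\end{lemma}

\begin{proof}
Put $x=z_j$ in \eqref{ode}, divide by $2(1-z_j^2)P'(z_j)$, and use
\[\frac{P''(z_j)}{2P'(z_j)}=\sum_{1\le l\le N,\ l\ne j}\frac1{z_j-z_l}.\qedhere\]
\end{proof}

Trigonometric coordinates are given by the bijection
$$T(t):=(\cos2t_1,\dots,\cos2t_N)$$
from $\tilde A:=\{t\in\R^N:\ \pi/2\ge t_1\ge\dots\ge t_N\ge0\}$ onto $A$. The point
$\tau:=T^{-1}(z)$ lies in the interior of $\tilde A$. Let $\tilde\mu_\kappa$ be the
probability measure on $\tilde A$ with density proportional to
\begin{equation}\label{density-trig}
\prod_{1\le i<j\le N}(\cos2t_j-\cos2t_i)^{\kappa}
\prod_{j=1}^N(\sin t_j)^{\kappa a}(\sin2t_j)^{\kappa b}.
\end{equation}
The substitution $x_j=\cos 2t_j$, $|dx_j|=2\sqrt{1-x_j^2}\,|dt_j|$ shows that $T$ maps
$\tilde\mu_\kappa$ to $\mu_\kappa$. Finally, let $q_0,\dots,q_{N-1}$, with $\deg q_k=k$,
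be orthonormal polynomials for the measure
\begin{equation}\label{measure}
\mu_{N,\alpha,\beta}:=\sum_{j=1}^N(1-z_j^2)\,\delta_{z_j}.
\end{equation}
They exist by the Gram--Schmidt procedure, since this measure has $N$ distinct atoms.

The following is the main theorem of \cite{HV}, where the convergence is stated in
distribution.

\begin{theorem}\label{main}
Let $b>0$ and $a+b>0$, and let $\tilde X_\kappa$ have the law $\tilde\mu_\kappa$. Define
the symmetric matrix $\tilde S=(\tilde s_{i,j})_{i,j=1,\dots,N}$ by
$$\tilde s_{i,j}:=\begin{cases}
\displaystyle 4\sum_{1\le l\le N,\ l\ne j}\frac{1-z_j^2}{(z_j-z_l)^2}
+2(a+b)\frac{1+z_j}{1-z_j}+2b\,\frac{1-z_j}{1+z_j}&\text{if } i=j,\\[3ex]
\displaystyle-\frac{4\sqrt{(1-z_i^2)(1-z_j^2)}}{(z_i-z_j)^2}&\text{if } i\ne j.
\end{cases}$$
\begin{enumerate}
\item The matrix $\tilde S$ is positive definite. As $\kappa\to\infty$, the law of
$\sqrt\kappa\,(\tilde X_\kappa-\tau)$ tends to the normal distribution
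$\mathcal N(0,\tilde S^{-1})$ in total variation, and hence weakly.
\item The eigenvalues of $\tilde S$ are simple and equal to
$$\lambda_k=2k(2N+\alpha+\beta+1-k)>0\qquad(k=1,\dots,N).$$
An eigenvector for $\lambda_k$ is
$$v_k:=\Bigl(q_{k-1}(z_1)\sqrt{1-z_1^2},\ \dots,\ q_{k-1}(z_N)\sqrt{1-z_N^2}\Bigr)^T.$$
\end{enumerate}
\end{theorem}

In particular $\tilde X_\kappa\to\tau$ in probability. The next two statements are also
due to \cite{HV}. Here they are consequences of Theorem \ref{main} and play no part in its
proof. Both concern the matrix $S=(s_{i,j})_{i,j=1,\dots,N}$ with
\begin{equation}\label{S}
s_{j,j}:=\sum_{l\in I_j}\frac{m_l}{(z_j-z_l)^2},\qquad
s_{i,j}:=-\frac{1}{(z_i-z_j)^2}\quad(i\ne j).
\end{equation}
Since $(1-z_j^2)/(1\mp z_j)^2=(1\pm z_j)/(1\mp z_j)$, a comparison of entries gives
\begin{equation}\label{DSD}
\tilde S=DSD\qquad\text{with}\qquad
D:=\operatorname{diag}\Bigl(2\sqrt{1-z_1^2},\dots,2\sqrt{1-z_N^2}\Bigr)=-T'(\tau).
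\end{equation}

\begin{theorem}\label{algebraic}
Let $b>0$ and $a+b>0$, and let $X_\kappa$ have the law $\mu_\kappa$. As $\kappa\to\infty$,
the random vector $\sqrt\kappa\,(X_\kappa-z)$ tends in distribution to
$\mathcal N(0,S^{-1})$.
\end{theorem}

\begin{proposition}\label{determinant}
For $\alpha,\beta>-1$, and with $(x)_N:=x(x+1)\cdots(x+N-1)$,
$$\det S=\frac{N!}{2^{3N}}\,
\frac{\bigl((N+\alpha+\beta+1)_N\bigr)^3}{(\alpha+1)_N\,(\beta+1)_N}.$$
\end{proposition}

\begin{remark}\label{comparison}
The eigenvalues can also be extracted from older work. Because
$\tilde Sv_1=\lambda_1v_1$, we have $D^{-1}\tilde SD=\lambda_1I+4C$, where $C$ has zero
row sums and the off-diagonal entries $-(1-z_j^2)/(z_i-z_j)^2$. This matrix $C$ was
diagonalized in \cite{ABCOP}; see \cite[(4.25), (4.26)]{Sa}. Sasaki \cite{Sa} explains the
result by linearizing a time evolution of polynomials at $P$, which produces another
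matrix with known spectrum. To relate that matrix to $C$, he uses Lemma \ref{stieltjes}
and a second sum rule, for $\sum_l(z_j-z_l)^{-2}$. The eigenvectors appear as quotients of
values of Jacobi polynomials of different degrees. To bring them into the form of Theorem
\ref{main}, one uses in addition a differentiation formula and the three-term recurrence;
compare the dual polynomials in \cite[Section 4]{AHV}. The argument below needs none of
these steps. It works with $\tilde S$ itself and uses only Lemma \ref{stieltjes}.
\end{remark}

\section{Proofs of the main results}

The two parts of Theorem \ref{main} are proved independently of each other.

\subsection*{Step 1: The Gaussian limit}
On the interior of $A$ define
$$V(x):=-\sum_{1\le i<j\le N}\log(x_j-x_i)
-\sum_{j=1}^N\Bigl(\frac{a+b}2\log(1-x_j)+\frac b2\log(1+x_j)\Bigr).$$
With $x_0:=-1$ and $x_{N+1}:=1$ we have $\partial_jV(x)=-\sum_{l\in I_j}m_l/(x_j-x_l)$.
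Thus $\nabla V(z)=0$ by Lemma \ref{stieltjes}, and a second differentiation gives the
Hessian $V''(z)=S$. Put $W:=V\circ T$ on the interior $\Omega$ of $\tilde A$, which is
convex. As $\nabla V(z)=0$, the chain rule and \eqref{DSD} give
$$\nabla W(\tau)=0,\qquad W''(\tau)=DSD=\tilde S.$$
By the product formulas for $\cos2t_j-\cos2t_i$ and $1\mp\cos2t_j$,
\begin{align*}
W(t)=\text{const}&-\sum_{1\le i<j\le N}\bigl(\log\sin(t_i-t_j)+\log\sin(t_i+t_j)\bigr)\\
&-\sum_{j=1}^N\bigl((a+b)\log\sin t_j+b\log\cos t_j\bigr).
\end{align*}
Hence \eqref{density-trig} is a constant multiple of $e^{-\kappa W}$. Moreover,
$-\log\sin$ and $-\log\cos$ have second derivatives at least $1$. So the first line is
convex, and the second shows that $W''\ge cI$ on $\Omega$, where $c:=a+2b>0$. In
particular, $\tilde S$ is positive definite.

The density of $\sqrt\kappa\,(\tilde X_\kappa-\tau)$ is $g_\kappa/\int g_\kappa$, where
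$g_\kappa(y):=0$ if $\tau+y/\sqrt\kappa\notin\Omega$, and otherwise
$$g_\kappa(y):=\exp\Bigl(-\kappa\bigl(W(\tau+y/\sqrt\kappa)-W(\tau)\bigr)\Bigr)
=\exp\Bigl(-\tfrac12\,y^TW''(\xi)\,y\Bigr).$$
The last equality is Taylor's theorem, with some $\xi$ on the segment from $\tau$ to
$\tau+y/\sqrt\kappa$. Therefore, for every $y\in\R^N$,
$$0\le g_\kappa(y)\le e^{-c|y|^2/2}\qquad\text{and}\qquad
\lim_{\kappa\to\infty}g_\kappa(y)=g(y):=e^{-y^T\tilde Sy/2}.$$
By dominated convergence, $g_\kappa\to g$ in $L^1(\R^N)$. Thus
$g_\kappa/\int g_\kappa\to g/\int g$ in $L^1(\R^N)$ as well. This proves Theorem
\ref{main}(1).\qed

\subsection*{Step 2: Eigenvalues and eigenvectors}
For a real polynomial $q$ put
$$v(q):=\Bigl(q(z_1)\sqrt{1-z_1^2},\ \dots,\ q(z_N)\sqrt{1-z_N^2}\Bigr)^T.$$

\begin{lemma}\label{key}
Let $1\le k\le N$, and let $q$ be a polynomial of degree $k-1$. Then
$\tilde S\,v(q)=v(p)$ for a polynomial $p$ such that $p-\lambda_kq$ has degree less than
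$k-1$ (and is zero if $k=1$).
\end{lemma}

\begin{proof}
We may assume that $q$ is monic. Put $u(x):=(x^2-1)q(x)$, so that
$Dv(q)=-2\,(u(z_1),\dots,u(z_N))^T$. Since $u(z_0)=u(z_{N+1})=0$, formulas \eqref{S} and
\eqref{DSD} give
\begin{equation}\label{action}
\bigl(\tilde S\,v(q)\bigr)_j
=4\sqrt{1-z_j^2}\ \sum_{l\in I_j}m_l\,\frac{u(z_l)-u(z_j)}{(z_l-z_j)^2}.
\end{equation}
By Taylor's formula there is a polynomial $R$ in two variables with
\begin{equation}\label{taylor}
u(y)-u(x)=u'(x)(y-x)+R(x,y)(y-x)^2,\qquad R(x,x)=\tfrac12u''(x).
\end{equation}
Insert this into \eqref{action} with $x=z_j$ and $y=z_l$. The terms containing $u'(z_j)$
add up to zero by Lemma \ref{stieltjes}, so the sum in \eqref{action} equals
$\sum_{l\in I_j}m_lR(z_j,z_l)$. Adding and subtracting the term $l=j$, for which $m_j=1$,
we obtain $\tilde S\,v(q)=v(p)$ with
$$p(x):=4\sum_{l=0}^{N+1}m_l\,R(x,z_l)-2u''(x).$$
Now $u$ is monic of degree $k+1$. For fixed $y$, the polynomial $u(y)-u(x)+u'(x)(x-y)$ in
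$x$ therefore has the leading term $kx^{k+1}$, and by \eqref{taylor} the leading term of
$R(x,y)$ is $kx^{k-1}$. Hence $\deg p\le k-1$, and the coefficient of $x^{k-1}$ in $p$ is
\[4k\sum_{l=0}^{N+1}m_l-2k(k+1)=2k(2N+\alpha+\beta+2)-2k(k+1)=\lambda_k.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
By \eqref{measure}, the vectors $v_k=v(q_{k-1})$ form an orthonormal basis of $\R^N$.
Lemma \ref{key} gives
$$\tilde Sv_k\in\lambda_kv_k+\operatorname{span}(v_1,\dots,v_{k-1}).$$
The matrix of $\tilde S$ in this basis is thus triangular. It is also symmetric, hence
diagonal, and so $\tilde Sv_k=\lambda_kv_k$. Finally, with $\lambda_0:=0$,
$$\lambda_{k}-\lambda_{k-1}=4(N-k)+2(\alpha+\beta+2)>0\qquad(k=1,\dots,N),$$
so the eigenvalues are positive and distinct.
\end{proof}

The proof of Theorem \ref{main} is now complete, and we turn to its two consequences.

\begin{proof}[Proof of Theorem \ref{algebraic}]
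We may take $X_\kappa=T(\tilde X_\kappa)$. If $\sqrt\kappa\,(\tilde X_\kappa-\tau)\to Y$ in
distribution, then the delta method \cite[Theorem 3.1]{vV} gives
$\sqrt\kappa\,(X_\kappa-z)\to T'(\tau)Y=-DY$ in distribution. By Theorem \ref{main}(1) and
\eqref{DSD}, this limit is centered normal with covariance matrix
$D\tilde S^{-1}D=S^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{determinant}]
Write $\rho:=(N+\alpha+\beta+1)_N$. Theorem \ref{main}(2) gives
$\det\tilde S=\lambda_1\cdots\lambda_N=2^NN!\,\rho$. By \cite[Sections 4.1 and 4.21]{Sz},
the leading coefficient of $P$ is $2^{-N}\rho/N!$, while $P(1)=(\alpha+1)_N/N!$ and
$|P(-1)|=(\beta+1)_N/N!$. Hence
$$(\det D)^2=4^N\prod_{j=1}^N(1-z_j)(1+z_j)
=\frac{2^{4N}(\alpha+1)_N(\beta+1)_N}{\rho^2},$$
and the claim follows from $\det S=\det\tilde S/(\det D)^2$.
\end{proof}

\end{document}
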